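# A Helly-type theorem for linesearch methods with an infinite family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Thanh proposed a linesearch method for finding a solution of a pseudomonotone equilibrium problem in $\mathbb R^s$ that is fixed by countably many nonexpansive mappings. The method applies one mapping per iteration, and we ask in which orders the mappings may be taken. An order is called $\ell$-linked if any $\ell$ indices occur together in disjoint time intervals whose reciprocal lengths have a divergent sum. We assume that a common solution exists and that the bifunction is continuous and convex in its second argument, with locally bounded subgradients. Let $d$ be the dimension of the set of equilibria minus that of the set of common solutions. For $2\le d<s$, every $2d$-linked order gives convergence to a common solution, and an example shows that $2d-1$ is not enough. For arbitrary $d$, every $(2s-1)$-linked order gives convergence in $\mathbb R^s$, while some such order fails in $\mathbb R^{s+1}$. Thus the class of orders that always work shrinks strictly with each added dimension.

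**AMS Mathematics subject classification:** 47H09, 52A35, 65K15, 90C33.

**Keywords.** Equilibrium problem, nonexpansive mappings, Armijo linesearch, control sequence, Helly number, Steinitz theorem.

## 1 Introduction

Throughout, $C\subseteq\mathbb R^s$ is a nonempty closed convex set and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The bifunction $f$ is *pseudomonotone* if $f(y,x)\le0$ whenever $f(x,y)\ge0$. Its set of equilibria is
$$Sol(f,C)=\{x\in C:\ f(x,y)\ge0\ \ \forall y\in C\}.$$
Given mappings $T_1,T_2,\dots:C\to C$ with fixed point sets $Fix(T_i)$, we consider the problem
$$\text{find } x^*\in\Omega:=Sol(f,C)\cap\bigcap_{i=1}^\infty Fix(T_i)\tag{1.1}$$
under the following assumptions.

$A_1$. $f$ is continuous on $C\times C$ and pseudomonotone.

$A_2$. $\Omega\neq\emptyset$.

$A_3$. Each $f(x,\cdot)$ is convex, and $\partial_2f(x,x)$ is a given nonempty set of its subgradients at $x$.

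$A_4$. The sets $\partial_2f(x,x)$ are uniformly bounded when $x$ ranges over a bounded set.

$A_5$. Each $T_i$ is nonexpansive, that is, $\|T_ix-T_iy\|\le\|x-y\|$.

Anh and Thanh [2] treat (1.1) by an Armijo linesearch, a projection of Solodov–Svaiter type [11], and a Mann step with the $k$th mapping at iteration $k$. Their Theorem 3.1 is stated without any relation between the mappings. Its proof, however, supposes that they converge pointwise to a mapping whose fixed points are exactly their common fixed points. Some extra hypothesis is needed: if $C=\mathbb R$, $f=0$, $T_1=0$ and all other mappings are the identity, then the iterates starting from $1$ stop at a nonzero point. For an arbitrary family, every mapping must be used infinitely often. We therefore let iteration $k$ use $T_{i_k}$, and call $(i_k)_{k\ge0}$ the *order*.

For finitely many averaged mappings of $\mathbb R^s$ with a common fixed point, infinite repetition is already sufficient (see [1, 8]). For countable families, the usual hypothesis is Browder's condition that each index returns with bounded gaps (see [5, 6] and, recently, [4]). For orthogonal projections, see also [9]. The quasi-cyclic condition of Tseng and Bertsekas [12, 13] allows longer cycles, provided that their reciprocal lengths have a divergent sum. Both conditions make every finite set of mappings occur together. We show that in finite dimension it is enough to require this of sets of a fixed size.

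**Definition 1.1** *A finite set $J$ of indices is* linked *if there are pairwise disjoint finite intervals $W_1,W_2,\dots$ of nonnegative integers such that*
$$J\subseteq\{i_k:\ k\in W_n\}\ \ \forall n,\qquad \sum_n\frac1{|W_n|}=\infty.$$
*The order is $\ell$-linked if every set of at most $\ell$ indices is linked.*

The intervals may depend on $J$ and may be arbitrarily far apart. An order is $1$-linked exactly when each index occurs infinitely often. An order satisfying Browder's condition is $\ell$-linked for every $\ell$.

For $0\le d\le s$, let $h(s,d)$ be the least $\ell\ge1$ such that every $\ell$-linked order gives convergence to a point of $\Omega$ for all problems in $\mathbb R^s$ satisfying $A_1$–$A_5$ and
$$\dim Sol(f,C)-\dim\Omega\le d.$$
Here $\dim$ is the dimension of the affine hull. We prove that
$$h(s,d)=\begin{cases}1,& d\le1,\\ 2d,& 2\le d<s,\\ 3,& d=s=2,\\ 2s-2\ \text{ or }\ 2s-1,& d=s\ge3.\end{cases}\tag{1.2}$$
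We do not decide between the two values in the last line. We also show that, already in the plane, the divergent series in Definition 1.1 cannot be replaced by any convergent one.

Section 2 states the algorithm and proves a covering lemma. Section 3 gives the upper bounds in (1.2), and Section 4 gives the examples for the lower bounds. Variational inequalities are treated in Section 5.

## 2 Preliminaries

The following is the scheme of [2], with the mappings taken in the order $(i_k)$.

**Algorithm 2.1** *Fix $x^0\in C$, $\gamma\in(0,1)$, $0<\sigma<\beta/2$ and $\{\alpha_k\}\subset[a,b]\subset(0,1)$. For $k=0,1,\dots$ do the following.*

**Step 1.** *Compute*
$$y^k=\operatorname{argmin}\Big\{f(x^k,y)+\frac\beta2\|y-x^k\|^2:\ y\in C\Big\},\qquad r^k=x^k-y^k.$$
*If $r^k=0$, put $w^k=x^k$ and skip Step 2.*

**Step 2.** *Let $\tau_k$ be the largest of the numbers $\gamma,\gamma^2,\dots$ for which $z^k=x^k-\tau_kr^k$ satisfies*
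$$f(z^k,y^k)\le-\sigma\|r^k\|^2.\tag{2.1}$$
*Take $v^k\in\partial_2f(z^k,z^k)$, and put $H_k=\{x:\langle v^k,x-z^k\rangle\le0\}$ and $w^k=Pr_{C\cap H_k}(x^k)$.*

**Step 3.** *Put $x^{k+1}=\alpha_kw^k+(1-\alpha_k)T_{i_k}w^k$.*

We need two facts from convex geometry.

**Lemma 2.2** (Helly, see [7]) *A family of compact convex subsets of an $n$-dimensional affine space has a common point if every subfamily with at most $n+1$ members has one.*

Let $X$ be a subset of a Euclidean space. A point $g\in X$ *covers* a unit vector $p$ if $\langle g,p\rangle>1$. A set of unit vectors is *$j$-covered* if some set of at most $j$ points of $X$ covers all its elements.

The bound $2n$ in the next lemma also follows from the quantitative Steinitz theorem of Bárány, Katchalski and Pach [3]. Part (ii) is a large-scale analogue of the equality case in the classical theorem of Steinitz (see [7]).

**Lemma 2.3** *Let $E$ be a Euclidean space of dimension $n\ge1$, and let $X\subseteq E$ satisfy*
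$$\sup_{g\in X}\langle g,v\rangle=+\infty,\qquad\forall v\in E\setminus\{0\}.\tag{2.2}$$

*(i) The unit sphere of $E$ is $2n$-covered, and every closed hemisphere is $(2n-1)$-covered.*

*(ii) If the sphere is not $(2n-1)$-covered, then $X$ lies within a bounded distance of a finite union of lines through the origin.*

**Proof.** For $X'\subseteq X$, let $U(X')$ be the compact set of all limits of $g_j/\|g_j\|$, where $g_j\in X'$ and $\|g_j\|\to\infty$. Put $U=U(X)$. We use two observations.

(a) If $\langle u,v\rangle<0$ for all $u\in U(X')$, then $\langle\cdot,v\rangle$ is bounded above on $X'$. Indeed, a sequence with $\langle g_j,v\rangle\to\infty$ has a limit direction $u$ with $\langle u,v\rangle\ge0$.

(b) Let $Z$ be a compact set of unit vectors and let $u\in U$. If $\{p\in Z:\langle u,p\rangle\le0\}$ is $j$-covered, then $Z$ is $(j+1)$-covered. Indeed, the part of $Z$ left uncovered is compact, and $\langle u,\cdot\rangle$ is positive on it. A sufficiently distant point of $X$ with direction close to $u$ covers this part.

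By (a), (2.2) and separation, $0\in\operatorname{conv}U$. Hence $U$ contains a *circuit*, by which we mean a minimal set $\{u_0,\dots,u_r\}$ admitting a relation $\sum\lambda_ju_j=0$ with all $\lambda_j>0$. Here $r\ge1$, the span $V$ of the circuit has dimension $r$, and the inequalities $\langle u_j,p\rangle\le0$, $0\le j\le r$, define $V^\perp$. Repeated use of (b) gives, for compact $Z$,
$$Z\cap V^\perp\text{ is }j\text{-covered}\ \Longrightarrow\ Z\text{ is }(j+r+1)\text{-covered}.\tag{2.3}$$

(i) We use induction on $n$, noting that the empty sphere of the zero space needs no points. The projection of $X$ onto $V^\perp$ satisfies (2.2) in $V^\perp$. By (2.3), the sphere of $E$ is therefore covered by
$$2(n-r)+r+1=2n+1-r\tag{2.4}$$
points. This proves the first assertion, and also the second when $r\ge2$.

Now let the circuit be $\{u,-u\}$, and let $Z=\{p:\|p\|=1,\ \langle q,p\rangle\le0\}$ with $\|q\|=1$. If $q=\pm u$, apply (b) with the direction $-q$ to cover $Z$ by $2(n-1)+1$ points. Otherwise $Z\cap u^\perp$ is a hemisphere of $u^\perp$, and (2.3) covers $Z$ by $(2n-3)+2$ points.

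(ii) By (2.4), every circuit is an antipodal pair. Put $U_0=U\cap(-U)$, which is nonempty. We claim that if $u\in U_0$, $g_j\in X$ and $g_j/\|g_j\|\to u$, then $\operatorname{dist}(g_j,\mathbb Ru)$ is bounded.

Suppose not. Along a subsequence,
$$g_j=t_ju+h_jq_j,\qquad q_j\perp u,\quad\|q_j\|=1,\quad q_j\to q,\quad h_j\to\infty,\quad t_j/h_j\to\infty.$$
By (i), some $2n-3$ points cover the unit vectors $p\perp u$ with $\langle q,p\rangle\le0$. Let $Z$ be the compact set of unit vectors with $\langle u,p\rangle\ge0$ that these points leave uncovered. There is $\delta>0$ such that $\max\{\langle u,p\rangle,\langle q,p\rangle\}\ge\delta$ on $Z$. Hence, uniformly for $p\in Z$,
$$\langle g_j,p\rangle\ge\min\{t_j\delta-h_j,\ h_j(\delta-\|q_j-q\|)\}\to\infty.$$
So one $g_j$ covers $Z$. Applying (b) with the direction $-u$, we cover the sphere by $2n-1$ points. This contradiction proves the claim.

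By the claim, each $u\in U_0$ has an open neighbourhood such that the points of $X$ with direction in it lie within a bounded distance of $\mathbb Ru$. In particular, $u$ is isolated in $U$, so the compact set $U_0$ is finite. For large $M$, the set $X'$ of points of $X$ farther than $M$ from all the lines $\mathbb Ru$, $u\in U_0$, therefore satisfies $U(X')\cap U_0=\emptyset$.

A relation with positive coefficients among elements of $U$ involves only elements of $U_0$. Indeed, its support contains a circuit $\{u,-u\}$, and subtracting a multiple of $u+(-u)=0$ shrinks the support. Repeating this empties the support without changing any coefficient outside $U_0$.

It follows that $\operatorname{conv}U(X')$ does not meet $\operatorname{span}U_0$. If $U(X')\ne\emptyset$, separation gives a nonzero $v\perp U_0$ with $\langle u,v\rangle<0$ on $U(X')$. Then $\langle\cdot,v\rangle$ is bounded above on $X'$ by (a), and it is bounded on $X\setminus X'$. This contradicts (2.2). Thus $U(X')=\emptyset$, that is, $X'$ is bounded. $\square$

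## 3 Convergence Results

A sequence converges if it has a cluster point from which no step moves away. The linking condition gives less, namely such a cluster point for any $\ell$ steps, possibly a different one for each choice of steps. We show that this is enough. Steps 1 and 2 below are the usual linesearch estimates (compare [2, 11]), and Step 3 uses the quasi-cyclic argument of [12, 13].

**Theorem 3.1** *Suppose that $A_1$–$A_5$ hold, and put $d=\dim Sol(f,C)-\dim\Omega$. Let the order be $\ell$-linked, where*
$$\ell=1\ \text{ if } d\le1,\qquad \ell=\min\{2d,\,2s-1\}\ \text{ if } d\ge2.$$
*Then the sequences $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ of Algorithm 2.1 have a common limit, which belongs to $\Omega$.*

**Proof.** Let $K$ be the set of cluster points of $\{x^k\}$. Put
$$B_k=\{p\in\mathbb R^s:\|x^{k+1}-p\|\le\|x^k-p\|\},\qquad \Delta_k=\|x^k-w^k\|+\|w^k-T_{i_k}w^k\|.$$
Each $B_k$ is a closed half-space or the whole space, and
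$$\|x^{k+1}-x^k\|\le\Delta_k,\qquad\|x^k-T_{i_k}x^k\|\le2\Delta_k.\tag{3.1}$$

**Step 1.** The algorithm is well defined, $Sol(f,C)\cap Fix(T_{i_k})\subseteq B_k$, the sequence $\{x^k\}$ is bounded, and $\sum_k\Delta_k^2<\infty$.

*Proof of Step 1.* Comparing $y^k$ with $x^k$ in the subproblem gives
$$f(x^k,y^k)\le-\frac\beta2\|r^k\|^2.\tag{3.2}$$
Since $\sigma<\beta/2$ and $f$ is continuous, the linesearch terminates. For $p\in Sol(f,C)$, pseudomonotonicity gives $\langle v^k,p-z^k\rangle\le f(z^k,p)\le0$, so $p\in C\cap H_k$. If also $T_{i_k}p=p$, then
$$\begin{aligned}\|x^{k+1}-p\|^2&\le\|w^k-p\|^2-\alpha_k(1-\alpha_k)\|w^k-T_{i_k}w^k\|^2\\&\le\|x^k-p\|^2-\|x^k-w^k\|^2-a(1-b)\|w^k-T_{i_k}w^k\|^2.\end{aligned}$$
This remains true when $r^k=0$, and it proves the inclusion. Taking $p\in\Omega$ and summing over $k$ gives the other assertions.

**Step 2.** We have $r^k\to0$ and $K\subseteq Sol(f,C)$.

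*Proof of Step 2.* By (3.2), $\|r^k\|\le2\|v\|/\beta$ for $v\in\partial_2f(x^k,x^k)$. Hence $A_4$ shows that $\{y^k\}$, $\{z^k\}$ and $\{v^k\}$ are bounded. When $r^k\ne0$, (2.1) and the subgradient inequality give $(1-\tau_k)\langle v^k,r^k\rangle\ge\sigma\|r^k\|^2$. Since $w^k\in H_k$,
$$\sigma\tau_k\|r^k\|^2\le\langle v^k,x^k-z^k\rangle\le\langle v^k,x^k-w^k\rangle\le\|v^k\|\Delta_k.\tag{3.3}$$
Fix $\varepsilon>0$. By (3.2) and the uniform continuity of $f$ on bounded sets, $\tau_k$ is bounded away from zero over those $k$ for which $\|r^k\|\ge\varepsilon$. By (3.3), there are only finitely many such $k$. Thus $r^k\to0$.

For $p\in K$, passing to the limit in the subproblem now gives $f(p,y)+\frac\beta2\|y-p\|^2\ge0$ for all $y\in C$. Replace $y$ by $p+t(y-p)$, use convexity, divide by $t$ and let $t\downarrow0$. We obtain $f(p,y)\ge0$.

**Step 3.** For every linked set $J$, some point of $K$ is fixed by all $T_j$, $j\in J$. Consequently, any $\ell$ of the sets $B_k$ have a common point in $K$.

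*Proof of Step 3.* Take intervals $W_n$ as in Definition 1.1. By the Cauchy–Schwarz inequality,
$$\sum_n\frac1{|W_n|}\Big(\sum_{k\in W_n}\Delta_k\Big)^2\le\sum_k\Delta_k^2<\infty.$$
Hence $\sum_{k\in W_n}\Delta_k\to0$ along a subsequence. Along a further subsequence, all the points $x^k$, $k\in W_n$, tend to one point $p\in K$. Each $j\in J$ is used in each $W_n$, so (3.1) gives $T_jp=p$. The second assertion follows from Steps 1 and 2.

**Step 4.** The number $n=\dim K$ is at most $d$. If $n\le1$, then $\{x^k\}$ converges.

*Proof of Step 4.* For $q\in\Omega$, the sequence $\|x^k-q\|$ converges, so $K$ lies on a sphere centred at $q$. It follows that $\langle p-p',q-q'\rangle=0$ for all $p,p'\in K$ and $q,q'\in\Omega$. Since both $K$ and $\Omega$ lie in $Sol(f,C)$, we get $n\le d$.

If $n\le1$, then $K$ has at most two points. A bounded sequence whose steps tend to zero cannot have exactly two cluster points.

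In Steps 5 and 6 we suppose that $n\ge2$ and derive a contradiction. In this case $\ell\ge2n-1\ge n+1$. By Step 3 and Lemma 2.2, the sets $B_k\cap\operatorname{conv}K$ have a common point, which we take as the origin. Then $E=\operatorname{aff}K$ is a linear subspace, and $\|x^k\|$ is nonincreasing. Its limit is positive because $K$ is not a singleton. After rescaling the sequence, $K$ lies on the unit sphere of $E$. Put
$$\varepsilon_k=\frac{\|x^k\|^2-\|x^{k+1}\|^2}2+2^{-k},\qquad g^k=\frac{x^k-x^{k+1}}{\varepsilon_k},\qquad c^k=\frac{x^k+x^{k+1}}2.$$
Then $\varepsilon_k>0$, $\sum_k\varepsilon_k<\infty$, and
$$0\le\langle g^k,c^k\rangle\le1,\qquad\langle g^k,p\rangle\le1\quad\forall p\in B_k.\tag{3.4}$$

**Step 5.** There are a finite set $U_0$ of unit vectors and a constant $M$ such that
$$g^k=t_ku^k+h^k,\qquad t_k\in\mathbb R,\quad u^k\in U_0,\quad\|h^k\|\le M,\qquad\forall k.$$

*Proof of Step 5.* Let $X=\{Pr_E(g^k):k\ge0\}$. Suppose that $\langle g^k,v\rangle\le L$ for all $k$, where $v\in E\setminus\{0\}$ and $L\ge0$. Then
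$$\langle x^{k+1},v\rangle\ge\langle x^k,v\rangle-L\varepsilon_k,$$
so the bounded sequence $\langle x^k,v\rangle$ converges. Thus $\langle\cdot,v\rangle$ is constant on $K$, contrary to $\operatorname{aff}K=E$. Hence $X$ satisfies (2.2).

By Step 3 and (3.4), the unit sphere of $E$ is not $\ell$-covered. Lemma 2.3(i) gives $\ell<2n$. Since $n\le d\le s$, this forces $n=s$ and $\ell=2n-1$. Therefore $E=\mathbb R^s$, and Lemma 2.3(ii) gives the assertion.

**Step 6.** The sequence $\{x^k\}$ converges, which contradicts $n\ge2$.

*Proof of Step 6.* Fix $p\in K$. Choose $\delta\in(0,1)$ such that every $u\in U_0$ satisfies either $\langle u,p\rangle=0$ or $|\langle u,p\rangle|\ge3\delta$. Let $k$ be large and suppose that $\|x^k-p\|\le\delta$. Then $\|c^k-p\|\le2\delta$ and $\|c^k\|\le3$.

If $\langle u^k,p\rangle=0$, then $\langle g^k,p\rangle\le M$. Otherwise $|\langle u^k,c^k\rangle|\ge\delta$, and (3.4) gives $|t_k|\le(1+3M)/\delta$. In both cases $\langle g^k,p\rangle\le M':=M+(1+3M)/\delta$, whence
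$$\|x^{k+1}-p\|^2-\|x^k-p\|^2=\|x^{k+1}\|^2-\|x^k\|^2+2\varepsilon_k\langle g^k,p\rangle\le2M'\varepsilon_k.$$
Given $\eta\in(0,\delta]$, choose a large $k_0$ with
$$\|x^{k_0}-p\|^2+2M'\sum_{k\ge k_0}\varepsilon_k\le\eta^2.$$
By induction, $\|x^k-p\|\le\eta$ for all $k\ge k_0$. Hence $x^k\to p$.

We conclude that $n\le1$, so $x^k$ converges to some $x^*$ by Step 4. Step 2, and Step 3 applied to singletons, give $x^*\in\Omega$. Finally, $x^k-y^k\to0$ and $x^k-w^k\to0$. $\square$

## 4 Divergence Results

In this section the parameters $\beta,\gamma,\sigma,\{\alpha_k\}$ are arbitrary but fixed, and every half-space has the origin on its boundary. We use the classical fact that many projections can turn a vector with little loss of length (see, for instance, [10]). Put
$$\theta_0=\frac{1-b}8,\qquad c=\frac{16}{(1-b)^2},$$
so that $c\theta_0^2=1/4$.

**Lemma 4.1** *Let $P$ be a two-dimensional subspace, let $w$ have a nonzero component in $P$, and let $\alpha\in[a,b]$ and $0<\theta\le\theta_0$. There is a half-space $D$ with normal in $P$ such that passing from $w$ to $\alpha w+(1-\alpha)Pr_D(w)$*

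- *leaves the component orthogonal to $P$ unchanged;*
- *turns the component in $P$ through the angle $\theta$ in a prescribed sense;*
- *multiplies the squared length of that component by a factor in $[1-c\theta^2,1]$.*

**Proof.** Choose orthonormal coordinates in $P$, with the prescribed orientation, in which the component of $w$ is $(\rho,0)$, $\rho>0$. For $\varphi\in[0,1/2]$, let $D$ have inner normal $(-\sin\varphi,\cos\varphi)$. With $\lambda=1-\alpha$, the new component is
$$\rho\,(1-\lambda\sin^2\varphi,\ \lambda\sin\varphi\cos\varphi).$$
Its angle depends continuously on $\varphi$, vanishes at $\varphi=0$, and has tangent at least $\lambda\varphi/2$. Since $\tan\theta\le2\theta$, the angle equals $\theta$ for some $\varphi\le4\theta/(1-b)\le1/2$. The squared length is multiplied by $1-\lambda(2-\lambda)\sin^2\varphi\in[1-\varphi^2,1]$. $\square$

We build the order and the mappings together. A *move* is an iteration in which $i_k$ is the least unused index and $T_{i_k}=Pr_D$, where $D$ is obtained from Lemma 4.1 for $w=w^k$ and $\alpha=\alpha_k$.

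A *word* is a finite string of indices. If every word of length $\ell$ occurs infinitely often as a consecutive block of the order, then the order is $\ell$-linked. For a given length, let $\omega_1,\omega_2,\dots$ list first all words with letters at most $1$, then all words with letters at most $2$, and so on. Each word appears infinitely often in this list, and the letters of $\omega_n$ are at most $n$.

**Theorem 4.2** *Let $2\le d<s$, let $e_0,\dots,e_d\in\mathbb R^s$ be orthonormal, and put*
$$C=\mathbb R^s,\qquad F(x)=\langle x,e_0\rangle^5e_0,\qquad f(x,y)=\langle F(x),y-x\rangle.$$
*There are projections $T_1,T_2,\dots$ onto half-spaces and an order such that:*

*(i) $A_1$–$A_5$ hold and $\dim Sol(f,C)-\dim\Omega=d$;*

*(ii) every word of length $2d-1$ occurs infinitely often in the order;*

*(iii) the sequence $\{x^k\}$ of Algorithm 2.1 with $x^0=e_1$ diverges, and none of its cluster points lies in $\Omega$.*

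**Proof.** Call $\zeta=\langle x,e_0\rangle$ the *height* of $x$. The mapping $F$ is continuous and monotone, and $Sol(f,C)=e_0^\perp$. The origin will be fixed by every $T_i$, so $A_1$–$A_5$ will hold and $\|x^k\|\le1$. Put $Q=\{\pm e_1,\dots,\pm e_d\}$.

**Step 1.** If $x^k$ has height $0$, then $w^k=x^k$. If it has height $\zeta>0$ with $\zeta^4<\beta$, then $w^k$ is obtained from $x^k$ by multiplying the height by a factor in $[1-\zeta^4/\beta,1]$.

*Proof of Step 1.* We have $r^k=\zeta^5e_0/\beta$. For $\zeta>0$, the point $z^k$ differs from $x^k$ only in its height, which is $\zeta(1-\tau_k\zeta^4/\beta)>0$. Hence $v^k=F(z^k)$ is a positive multiple of $e_0$, and $w^k=z^k$.

**Step 2.** Let $p,q\in Q$ be orthogonal, and let $0<\eta\le\min\{1/2,\ \beta/\pi,\ \theta_0^{1/3}\}$. Finitely many moves take a nonzero iterate on the ray $\mathbb R_+p$ to a nonzero iterate on $\mathbb R_+q$. Their normals lie in $\operatorname{span}\{p,e_0\}$ or in $\operatorname{span}\{q,e_0\}$. The squared norm falls by at most $c_1\eta$, where $c_1$ depends only on $b$ and $\beta$.

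*Proof of Step 2.* The iterates will have the form $Ap+Bq+\zeta e_0$ with $A,B,\zeta\ge0$. Put $\theta=\eta^3$. As long as $A>0$, we perform the following two phases, starting from height $0$.

- *Lift.* Turn $(A,\zeta)$ towards $e_0$ until $\zeta\ge\eta$ or $A=0$.
- *Drop.* Turn $(B,\zeta)$ towards $q$ until $\zeta=0$.

Each move turns through $\theta$, or through the angle remaining to the target direction if that is smaller. The height never exceeds $\eta+\theta\le2\eta$, and $(2\eta)^4<\beta$, so Step 1 applies throughout.

During a lift, passing from $x^k$ to $w^k$ lowers the angle $\arctan(\zeta/A)$ by at most $\frac\pi2\eta^4/\beta\le\theta/2$. This follows from $\arctan(\mu t)\ge\mu\arctan t$ for $t\ge0$ and $\mu\in[0,1]$. Every iteration of a lift except the last therefore gains at least $\theta/2$ in angle. During a drop, passing to $w^k$ can only reduce the remaining angle. Thus each phase has at most $\pi/\theta+1$ iterations.

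A lift does not increase $A^2+\zeta^2$. So it either ends with $A=0$ or reduces $A^2$ by at least $\eta^2$. A drop does not change $A$. After at most $\eta^{-2}+1$ pairs of phases, we reach $A=\zeta=0$ and $B>0$.

There are thus $O(\eta^{-5})$ iterations. By Step 1 and Lemma 4.1, each reduces the squared norm by at most $2(2\eta)^6/\beta+c\eta^6$. This proves the bound $c_1\eta$.

**Step 3.** Any $2d-1$ half-spaces produced in Step 2 contain a common element of $Q$.

*Proof of Step 3.* A half-space with normal in $\operatorname{span}\{e_0,e_j\}$ contains $\pm e_l$ for all $l\in\{1,\dots,d\}\setminus\{j\}$, and it contains at least one of $\pm e_j$. So it omits at most one of the $2d$ elements of $Q$.

**Step 4.** There are mappings and an order satisfying (i)–(iii).

*Proof of Step 4.* Choose $\eta_0$ admissible in Step 2 with $4dc_1\eta_0\le1/2$. In stage $n=0,1,\dots$, use Step 2 with $\eta=2^{-n}\eta_0$ to visit, in turn, the rays through
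$$e_1,\ e_2,\ \dots,\ e_d,\ -e_1,\ \dots,\ -e_d,\ e_1.$$
Consecutive vectors are orthogonal because $d\ge2$.

At the start of stage $n\ge1$, the mappings $T_1,\dots,T_n$ have already been defined. Let $\omega_n$ be the $n$th word in the list for length $2d-1$. By Step 3, its half-spaces contain a common $p\in Q$. When the iterate first lies on $\mathbb R_+p$ in this stage, insert $\omega_n$ into the order. By Step 1, these iterations leave the point unchanged. This gives (ii).

The total loss of squared norm is at most $2dc_1\sum_n2^{-n}\eta_0\le1/2$. Hence $\|x^k\|\to\rho>0$, and all the points $\pm\rho e_j$, $1\le j\le d$, are cluster points. So $\{x^k\}$ diverges. Its distance from each point of $\Omega$ is nonincreasing, so no cluster point lies in $\Omega$. This gives (iii).

Finally, each point of $\Omega$ has height $0$ and is equidistant from $\rho e_j$ and $-\rho e_j$ for $1\le j\le d$. Conversely, every vector orthogonal to $e_0,\dots,e_d$ lies in all our half-spaces. Thus $\Omega=\{e_0,\dots,e_d\}^\perp$, and
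$$\dim Sol(f,C)-\dim\Omega=(s-1)-(s-d-1)=d.\qquad\square$$

The next result deals with the plane and with the series in Definition 1.1.

**Theorem 4.3** *Let $C=\mathbb R^2$, $f=0$ and $x^0\ne0$. For each of the following requirements, there are projections $T_i$ onto half-planes and an order meeting it for which Algorithm 2.1 diverges.*

*(i) Every word of length $2$ occurs infinitely often.*

*(ii) Every index occurs in all but finitely many of the intervals $W_n$, where $W_1,W_2,\dots$ is any prescribed partition of the nonnegative integers into consecutive intervals with $\sum_n1/|W_n|<\infty$.*

**Proof.** Here $w^k=x^k$. In both constructions the iterate makes infinitely many full turns, by moves whose squared angles have a finite sum. By Lemma 4.1, its norm then has a positive limit, so it diverges.

(i) In stage $n=0,1,\dots$, make a full turn by moves of angle at most $2^{-n}\theta_0$. For $n\ge1$, the two half-planes of $\omega_n$ share a ray. Choose the angles so that some iterate of the stage lies on this ray, and insert $\omega_n$ there. The squared angles of stage $n$ sum to at most $2\pi\,2^{-n}\theta_0$.

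(ii) Let $T_1$ be the projection onto a half-plane containing $x^0$, and put $N_n=\lceil|W_n|/2\rceil$. Fill the first intervals with the index $1$, until $2\pi/N_n\le\theta_0$ for all later $n$. In each later $W_n$, make a full turn by $N_n$ equal moves.

Let $\nu_n$ be the smaller of $\lfloor|W_n|/2\rfloor$ and the number of mappings defined before $W_n$. Give the remaining $\lfloor|W_n|/2\rfloor$ iterations to the indices $1,\dots,\nu_n$, each at least once. Insert each of them at a moment when the iterate lies in its half-plane. Such a moment exists because the angles are less than $\pi$. Since $\nu_n\to\infty$, the requirement is met. The squared angles sum to at most $\sum_n4\pi^2/N_n<\infty$. $\square$

**Corollary 4.4** *Formula (1.2) holds. Moreover, for each $s\ge1$ there is an order for which Algorithm 2.1 converges to a point of $\Omega$ on every problem in $\mathbb R^s$ satisfying $A_1$–$A_5$, but diverges on some such problem in $\mathbb R^{s+1}$.*

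**Proof.** Theorem 3.1 gives the upper bounds in (1.2). Theorem 4.2 gives $h(s,d)\ge2d$ for $2\le d<s$, and hence $h(s,s)\ge h(s,s-1)\ge2s-2$ for $s\ge3$. Theorem 4.3(i) gives $h(2,2)\ge3$.

For the second assertion and $s\ge2$, take the order of Theorem 4.2 in $\mathbb R^{s+1}$ with $d=s$. It is $(2s-1)$-linked, so Theorem 3.1 applies to it in $\mathbb R^s$. For $s=1$, take the order of Theorem 4.3(i). $\square$

## 5 Application to Variational Inequalities

Let $F:C\to\mathbb R^s$ be continuous and *pseudomonotone*, meaning that $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. Take $f(x,y)=\langle F(x),y-x\rangle$ and $\partial_2f(x,x)=\{F(x)\}$. Then $A_1$, $A_3$ and $A_4$ hold, and $Sol(f,C)$ is the solution set $Sol(F,C)$ of the variational inequality. In Algorithm 2.1,
$$y^k=Pr_C\Big(x^k-\frac1\beta F(x^k)\Big),\qquad v^k=F(z^k),$$
and (2.1) becomes $(1-\tau_k)\langle F(z^k),r^k\rangle\ge\sigma\|r^k\|^2$. This is the scheme of [2, Theorem 4.1]. All the examples of Section 4 are of this form, so Theorems 3.1, 4.2 and 4.3 give the following.

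**Theorem 5.1** *Let $F$ be continuous and pseudomonotone, let the mappings $T_i:C\to C$ be nonexpansive, and suppose that $\Omega=Sol(F,C)\cap\bigcap_iFix(T_i)$ is nonempty. Put $d=\dim Sol(F,C)-\dim\Omega$.*

*(i) If $2\le d<s$ and the order is $2d$-linked, then $\{x^k\}$ converges to a point of $\Omega$. The number $2d$ cannot be lowered.*

*(ii) If the order is $(2s-1)$-linked, then $\{x^k\}$ converges to a point of $\Omega$, whatever the value of $d$. This condition does not suffice in $\mathbb R^{s+1}$.*

*Both negative assertions hold already for monotone polynomial mappings $F$ and projections $T_i$ onto half-spaces.*

## References

[1] R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, Linear Algebra and its Applications, 120 (1989), pp. 165-175.

[2] P.N. Anh and D.D. Thanh, Linesearch methods for equilibrium problems and an infinite family of nonexpansive mappings, Bulletin of the Malaysian Mathematical Sciences Society, 38 (2015).

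[3] I. Bárány, M. Katchalski and J. Pach, Quantitative Helly-type theorems, Proceedings of the American Mathematical Society, 86 (1982), pp. 109-114.

[4] K. Barshad and Y. Censor, Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators, arXiv:2603.14270 (2026).

[5] F.E. Browder, Convergence theorems for sequences of nonlinear operators in Banach spaces, Mathematische Zeitschrift, 100 (1967), pp. 201-225.

[6] P.L. Combettes, Hilbertian convex feasibility problem: convergence of projection methods, Applied Mathematics and Optimization, 35 (1997), pp. 311-330.

[7] L. Danzer, B. Grünbaum and V. Klee, Helly's theorem and its relatives, Proceedings of Symposia in Pure Mathematics, 7 (1963), pp. 101-180.

[8] L. Elsner, I. Koltracht and M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, Numerische Mathematik, 62 (1992), pp. 305-319.

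[9] R. Eskandari and M.S. Moslehian, Convergence of random products of projections under infinite-periodic selections, arXiv:2609.13957 (2026).

[10] E. Kopecká and A. Paszkiewicz, Strange products of projections, Israel Journal of Mathematics, 219 (2017), pp. 271-286.

[11] M.V. Solodov and B.F. Svaiter, A new projection method for variational inequality problems, SIAM Journal on Control and Optimization, 37 (1999), pp. 765-776.

[12] P. Tseng, On the convergence of the products of firmly nonexpansive mappings, SIAM Journal on Optimization, 2 (1992), pp. 425-434.

[13] P. Tseng and D.P. Bertsekas, Relaxation methods for problems with strictly convex separable costs and linear constraints, Mathematical Programming, 38 (1987), pp. 303-321.
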